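# The Best Violation Exponent for Bandit Subset Selection Under Quality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner repeatedly selects a subset of $n$ agents of unknown quality, and the average quality of the subset should be at least $\alpha$. Deva, Abhishek and Gujar state two guarantees for this problem. The regret is $O(\ln T)$, and after $O(\ln T)$ rounds the probability of falling below $\alpha-\epsilon$ in round $t$ is at most $e^{-\epsilon^2t}$. We show that no algorithm has both guarantees, already for the ten agents and the threshold $0.7$ of their experiments.

We then determine the critical exponent $\kappa^\star$ up to which violation probability $e^{-\kappa t}$ is compatible with logarithmic regret. It is of order $\epsilon^2/n$. We find its leading constant for every $\alpha$, and its exact value when $\alpha\ne1/2$ and $\epsilon$ is small. Below $\kappa^\star$, our algorithm GDS has logarithmic regret on each separated instance and $O(\sqrt{T\ln T})$ regret in the worst case. Just above $\kappa^\star$, for $\alpha>1/2$, the best worst-case regret jumps to $\Theta(T/\sqrt{\ln T})$.

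## 1 Introduction

A cooperative that buys from many producers can sell a mixture of good and mediocre produce, provided the mixture meets a standard. Some poor mixtures are unavoidable while it learns about the producers. After a trial period, however, customers expect such failures to become steadily rarer. We ask how fast their probability can fall if the cooperative must also keep searching for the most profitable mixture.

Deva, Abhishek and Gujar [6] model this as a combinatorial bandit in which the same unknown qualities determine the utility and the constraint. Their Theorem 2 states that after $\tau=O(\ln T)$ rounds, the algorithm DPSS-UCB misses the standard by more than $\epsilon$ with probability at most $e^{-\epsilon^2t}$ in round $t$. Their Section 4.4 states an $O(\ln T)$ regret bound on instances that satisfy a separation condition. The exponent $\epsilon^2$ does not depend on the number of agents.

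The following market shows that it must. One excellent producer, the *hub*, can compensate for any one of $n-1$ mediocre producers, the *spokes*, but not for two. To use a spoke in round $t$ with risk $e^{-\kappa t}$, the planner needs on the order of $\kappa t/\epsilon^2$ earlier observations of that spoke. The spokes share only about $t$ observations. If $\kappa$ is too large, some spoke falls behind. It then cannot be selected, so it can never catch up, although it may be the best one.

We prove that markets with one hub are the worst possible, which identifies the critical exponent. Our contributions are the following.

- **A lower bound for all algorithms** (Theorem 2). Above an explicit exponent of order $\epsilon^2/n$, logarithmic regret is impossible. For $\alpha=0.7$, $n\ge10$ and $\epsilon<0.05$, every algorithm with the violation guarantee of [6] has worst-case regret $\Omega(T/\sqrt{\ln T})$. It also has regret at least $T^{0.99}$, for infinitely many $T$, on a fixed separated instance.
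- **An algorithm** (Theorems 6 and 7). GDS combines exponentially decaying violation probability with logarithmic regret and $O(\sqrt{T\ln T})$ worst-case regret.
- **The exact threshold** (Theorem 1). For $\alpha\neq1/2$ and small $\epsilon$, the two results meet at the same exponent.
- **The regret above the threshold** (Theorem 13). For $\alpha>1/2$ and a trial period of length $\tau$, it is $\Theta(T/\sqrt\tau)$, the rate of exploring for $\tau$ rounds and then committing.

Section 2 reviews earlier work, and Section 3 gives the model and the main theorem. Section 4 proves the lower bound, and Section 5 presents GDS. Section 6 shows that the two match, and Section 7 concludes.

## 2 Related Work

Logarithmic regret in combinatorial semi-bandits with a known feasible family is well understood [4, 12]. When feasibility must be learned, safety is usually measured in one of two ways. The first fixes a failure probability in advance, as in safe linear bandits [1] and the assured accuracy bandits of Jain et al. [10]. The latter paper also uses a separation condition and proves an $\Omega(\ln T)$ regret bound. The second counts unsafe rounds. Chen, Gangrade and Saligrama [3] give logarithmic upper and lower bounds on their expected number. These results do not determine how fast the risk in a single round can decay.

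Low regret is known to conflict with exponentially small probabilities of other bad events, such as recommending a suboptimal arm [2] or incurring very large regret [8, 15]. Constraint violations behave differently here. With a known horizon, exponential decay is compatible with logarithmic regret, up to a sharp threshold.

Our tools have standard origins. The change of measure goes back to Lai and Robbins [13]. Saligrama [14] uses the related principle that safety under an alternative model limits what a controller may do before it has enough information. GDS combines successive elimination [7] with likelihood ratio tests and max–min allocations [5, 9]. Lemma 9 is a weighted, diagonal case of the Kiefer–Wolfowitz theorem [11]. The new steps are the counting argument that permanently excludes an agent (Lemma 4) and the identification of the worst market (Theorem 11).

The closest work is [6], whose model and regret we adopt. Its Lemma 4 treats an average of empirical qualities as a single mean of $\sum_i w_i$ observations, where $w_i$ is the sample count of agent $i$. The precision of that average is instead governed by $\sum_i1/w_i$. Our lower bound shows that neither a different proof nor a different algorithm can recover both guarantees. We know of no earlier determination of the best exponent.

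## 3 Subset Selection With Decaying Risk

### 3.1 Model and Notations

1. The agents are $N=\{1,\dots,n\}$ with $n\ge4$, and $m=n-1$. The threshold and tolerance satisfy $0<\epsilon<\alpha<1$.
2. An *instance* consists of known costs $c\in[0,1]^n$ and unknown qualities $q\in[0,1]^n$. The utility of a set is $r_q(S)=\sum_{i\in S}(q_i-c_i)$. This normalizes the price $R$ of [6] to one, as in their experiments.
3. In round $t\le T$, the planner selects $S^t\subseteq N$ and observes an independent Bernoulli$(q_i)$ outcome for each $i\in S^t$. It knows $T,\alpha,\epsilon$ and may randomize. After $t$ rounds, agent $i$ has been observed $w_i^t$ times. The current empirical means are $\hat q$.
4. A set is *feasible* if $\sum_{i\in S}(q_i-\alpha)\ge0$, so the empty set is feasible. A nonempty set is *violating* if its average quality is below $\alpha-\epsilon$.
5. An instance is *separated* if no set has average quality in $(\alpha-\epsilon,\alpha)$.
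6. Let $\mathrm{opt}$ be the largest utility of a feasible set. Playing a feasible set costs its *gap* $\mathrm{opt}-r_q(S)$. Playing an infeasible set costs $L$, the largest gap of a feasible set. Note that $0\le\mathrm{opt}\le L\le n$.
7. *Regret* is the expected total cost. *Worst-case regret* is its supremum over separated instances.
8. We write $\mathrm{kl}$ for Bernoulli relative entropy and $v(x)=x(1-x)$. Constants in bounds on $T$ may depend on $n,\alpha,\epsilon,\kappa$.

**Definition 1.** An algorithm is *$(\kappa,\tau)$-safe*, where $\tau=\tau(T)\geq1$, if on every instance

$$\mathbb P(S^t\text{ is violating})\le e^{-\kappa t}\qquad\text{for all }\tau<t\le T.$$

An exponent $\kappa>0$ is *attainable* if some $(\kappa,O(\ln T))$-safe algorithm has regret $O(\ln T)$ on each separated instance. The constant in the regret may depend on the instance. Let $\kappa^\star$ be the supremum of the attainable exponents.

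The event on which Theorem 2 of [6] conditions holds whenever DPSS-UCB selects a nonempty set after round $\tau$. Thus the two guarantees of [6] together assert that $\epsilon^2$ is attainable.

### 3.2 The Critical Exponent

Let $\beta=\min\{\alpha,1-\alpha\}$. For $|d|\le\beta$, define

$$K_d=\min_{\substack{a',b'\in[0,1]\\ a'+b'\le2(\alpha-\epsilon)}}\Big\{\mathrm{kl}(\alpha+d,a')+\frac{\mathrm{kl}(\alpha-d,b')}{m}\Big\},\qquad f(d)=v(\alpha+d)+m\,v(\alpha-d).$$

Put $K=\min_{|d|\le\beta}K_d$ and $V=\max_{|d|\le\beta}f(d)$.

**Theorem 1.**

1. *For all $\alpha$ and $\epsilon$, we have $\kappa^\star\ge8\epsilon^2/n$. If $\frac12+4\epsilon<\alpha\le\frac34$, then*
$$\frac{8\epsilon^2}{n}\le\kappa^\star\le\frac{8\epsilon^2}{(1-4\epsilon^2)(n-1)}.$$
2. *If $\alpha\ne\frac12$, there is $\epsilon_0(n,\alpha)>0$ such that $\kappa^\star=K$ for all $\epsilon<\epsilon_0$.*
3. *For every fixed $n$ and $\alpha$, we have $\kappa^\star=(2+o(1))\,\epsilon^2/V$ as $\epsilon\to0$.*

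The proof is completed in Section 6.3.

## 4 A Lower Bound for Every Algorithm

### 4.1 Star Markets

**Definition 2.** A *star* is an instance with $q=(a,b,\dots,b)$ and $a,b\in(0,1)$ in which

- the optimal sets are exactly the *pairs* $\{1,j\}$, $2\le j\le n$, and
- every infeasible set is violating.

Agent 1 is the hub and the others are spokes. The star is *closed* if the pairs are the only feasible sets that contain a spoke.

Every star is separated. We use two constructions, both with $a=\alpha+d$, $b=\alpha-d$ and $|d|<\beta$.

**Good hub.** Let $d>3\epsilon$ and let all costs be zero. The feasible sets are $\emptyset$, $\{1\}$ and the pairs. Every other set has average at most $\alpha-d/3$. This is a closed star.

**Poor hub.** Let $\alpha\le\frac12$ and $d<-\epsilon$. The hub has cost zero, and each spoke has cost $b+a/2\le1$. The only infeasible set is $\{1\}$, and it is violating. Pairs have utility $a/2$, and all other feasible sets have utility at most zero. This is a star.

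### 4.2 Regret Analysis

**Theorem 2.** *Fix a star, and let $a',b'\in(0,1)$ satisfy $a'+b'<2(\alpha-\epsilon)$. Consider any $(\kappa,\tau)$-safe algorithm with*

$$\kappa>\mathrm{kl}(a,a')+\frac{\mathrm{kl}(b,b')}{m}.$$

1. *Suppose $\tau=O(\ln T)$, and either the star is closed or the algorithm has regret $O(\ln T)$ on it. Then for every $\eta>0$, there is a fixed separated instance on which the regret is at least $T^{1-\eta}$ for infinitely many $T$. In particular, $\kappa$ is not attainable.*
2. *Suppose $\tau\le T^{2/3}$. Then the worst-case regret is $\Omega(T^{2/3})$. If the star is closed, it is $\Omega(T/\sqrt\tau)$.*

*Proof.* We first show that a spoke is rarely paired unless it has more than its equal share of observations. We deduce that some spoke is abandoned, and then make that spoke the best one.

Let $\mathbb P$ be the law of the process on the star. Put $D_1=\mathrm{kl}(a,a')$ and $D_2=\mathrm{kl}(b,b')$. Choose $\theta>1/m$ such that

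$$2\rho:=\kappa-D_1-\theta D_2>0.$$

Call round $t$ *rash* if $S^t=\{1,j\}$ for a spoke $j$ with $w_j^{t-1}\le\theta t$.

**Lemma 3.** *There is a constant $t_0$ such that, with probability at least $3/4$, no round after $\tau+t_0$ is rash.*

*Proof.* Fix $t>\tau$ and a spoke $j$, and let $E=\{S^t=\{1,j\},\ w_j^{t-1}\le\theta t\}$. Let $\mathbb P'$ be the law when the qualities of agents $1$ and $j$ are changed to $a'$ and $b'$. The set $\{1,j\}$ is then violating, so $\mathbb P'(E)\le e^{-\kappa t}$.

The log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ over the first $t-1$ rounds equals

$$D_1w_1^{t-1}+D_2w_j^{t-1}+M.$$

Under $\mathbb P$, the term $M$ is a sum of $t-1$ martingale differences, each bounded in absolute value by a constant $H$. On $E\cap\{M\le\rho t\}$, the log-likelihood ratio is at most $(D_1+\theta D_2+\rho)t=(\kappa-\rho)t$. Azuma's inequality gives

$$\mathbb P(E)\le\mathbb P(M>\rho t)+e^{(\kappa-\rho)t}\,\mathbb P'(E)\le e^{-\rho^2t/(2H^2)}+e^{-\rho t}.$$

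Sum over $j$ and over $t>\tau+t_0$, with $t_0$ large. ∎

Let $Z$ be the number of rounds in which $S^t$ contains a spoke but is not one of the pairs.

**Lemma 4.** *If no round after $u_0$ is rash, then some spoke $j$ satisfies*

$$w_j^T\le u_0+\Big(1+\frac m{m\theta-1}\Big)Z.$$

*Proof.* Put $u=u_0+mZ/(m\theta-1)$. Let $y_j$ count the rounds $t\le u$ with $S^t=\{1,j\}$.

Suppose every pair is played after time $u$, and let $s_j>u$ be the first such round for $\{1,j\}$. That round is not rash, so

$$\theta u<\theta s_j<w_j^{s_j-1}\le y_j+Z.$$

Summing over the spokes gives $m\theta u<u+mZ$, which contradicts the choice of $u$. Hence some pair $\{1,j\}$ is never played after $u$, and $w_j^T\le u+Z$. ∎

By Markov's inequality, $Z\le4\mathbb EZ$ with probability at least $3/4$. The two lemmas therefore give a deterministic positive integer $W=O(\tau+\mathbb EZ)$ and a spoke $j$ such that

$$\mathbb P(w_j^T\le W)\ge\frac1{2m}.$$

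Each round counted by $Z$ costs at least a positive constant. In a closed star, each such round is also violating, so $\mathbb EZ\le\tau+\sum_te^{-\kappa t}$. Thus

$$W=O(\tau+\text{regret on the star}),\qquad\text{and } W=O(\tau)\text{ if the star is closed.}\tag{1}$$

Now raise $q_j$ by $\Delta\in(0,\Delta_0]$, and call the resulting law $\mathbb P^\Delta$. Choose the constant $\Delta_0$ so small that all violating sets remain violating and $v(b+\Delta)\ge v(b)/2$. The new instance is separated and has the same feasible sets. Its optimum is larger by $\Delta$, so every round without agent $j$ costs at least $\Delta$.

The event $\{w_j^T\le W\}$ depends on the outcomes of agent $j$ only through the first $W$ of them. Applying Cauchy–Schwarz to their likelihood ratio gives

$$\mathbb P(w_j^T\le W)^2\le\mathbb P^\Delta(w_j^T\le W)\Big(1+\frac{\Delta^2}{v(b+\Delta)}\Big)^W.$$

The regret on the new instance is therefore at least

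$$\frac{\Delta\,(T-W)}{4m^2}\exp\Big(-\frac{2W\Delta^2}{v(b)}\Big).\tag{2}$$

For part 1, equation (1) gives $W\le C\ln T$. Fix $\Delta$ with $2C\Delta^2/v(b)<\eta$. Some spoke $j$ occurs for infinitely many $T$, and (2) proves the claim.

For part 2, take $\Delta=\Delta_0/\sqrt W$, so that (2) is $\Omega((T-W)/\sqrt W)$. Either the regret on the star is at least $T^{2/3}$, or (1) gives $W=O(T^{2/3})$. Both cases yield $\Omega(T^{2/3})$. For a closed star, use $W=O(\tau)$. ∎

The obstruction does not require optimal sets whose average is exactly $\alpha$. For $\alpha=0.7$ and $\epsilon<0.05$, the values $a=0.95$ and $b=0.5$ with zero costs give a closed star whose pairs have average $0.725$. Taking $(a',b')=(0.95,0.35)$ rules out every $\kappa\ge0.048/(n-1)$. Every instance used in this case is separated, so it also does not help to require safety only on separated instances.

## 5 Guarded Design Selection (GDS)

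### 5.1 Additional Notations

For a nonempty set $S$ and weights $p\in[0,\infty)^n$, define the *evidence* for $S$ as

$$I_q(S,p)=\min\Big\{\sum_{i\in S}p_i\,\mathrm{kl}(q_i,z_i)\ :\ z\in[0,1]^S,\ \sum_{i\in S}z_i\le|S|(\alpha-\epsilon)\Big\}.$$

We call such vectors $z$ *admissible*, and use the conventions $0\cdot\infty=0$ and $I_q(\emptyset,p)=\infty$.

**Lemma 5.** *Let $S$ be nonempty.*

1. *$I_q(S,p)$ is nondecreasing, positively homogeneous and superadditive in $p$.*
2. *It is continuous in $(q,p)\in[0,1]^n\times[0,1]^n$.*
3. *If $S'$ is disjoint from $S$, then $I_q(S\cup S',p)\ge\min\{I_q(S,p),I_q(S',p)\}$.*
4. *If $S$ is feasible and $p_i\geq1$ on $S$, then $I_q(S,p)\ge\mathrm{kl}(\alpha,\alpha-\epsilon)$.*

*Proof.* Part 1 holds because the objective is linear in $p$ with nonnegative coefficients.

For part 2, the objective is jointly lower semicontinuous and $z$ ranges over a compact set, so the minimum is lower semicontinuous. Moving $z$ slightly toward the constant vector $(\alpha-\epsilon)/2$ shows, by convexity, that the infimum is unchanged if we require $z\in(0,1)^S$ and a strict inequality in the constraint. For such $z$ the objective is continuous in $(q,p)$. Hence the minimum is also upper semicontinuous.

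For part 3, a vector admissible for the union is admissible for at least one of the two parts. Part 4 follows from Jensen's inequality and the joint convexity of $\mathrm{kl}$. ∎

Let $\mathcal F$ be a nonempty family of sets, and put $G(\mathcal F)=\{i:\{i\}\in\mathcal F\}$. A *design* for $\mathcal F$ is a convex combination of the indicator vectors $\mathbf 1_{S\cup G(\mathcal F)}$ with $S\in\mathcal F$. Its coordinates are the rates at which the agents are observed. Define

$$\Gamma(q,\mathcal F)=\max_{\text{designs }p}\ \min_{S\in\mathcal F}I_q(S,p),\qquad\Gamma=\inf_{q,\mathcal F}\Gamma(q,\mathcal F).$$

The infimum is over all $q$ and all nonempty families of sets feasible for $q$. Taking $\mathcal F=\{\{1\}\}$ and $q_1=\alpha$ shows that $\Gamma\le\mathrm{kl}(\alpha,\alpha-\epsilon)$.

### 5.2 The Algorithm

GDS maintains a family of candidate sets and schedules them so that every candidate gains evidence at a rate close to $\Gamma$ or higher. A separate test, the *guard*, checks each selection before it is played.

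> **Algorithm 1: GDS**
>
> **Inputs:** exponent $\kappa$, trial length $\tau$, block length $B\ge n$.
>
> 1. Play $N$ in rounds $1,\dots,\tau$.
> 2. Set $\mathcal F\leftarrow\{S:\sum_{i\in S}(\hat q_i-\alpha+\epsilon/2)\ge0\}$.
> 3. For $u=\tau,\tau+B,\tau+2B,\dots$, stopping after round $T$:
>    - **Eliminate.** Put $\delta=n\sqrt{B\ln T/u}$. Delete every $S\in\mathcal F$ with $r_{\hat q}(S)<\max_{S'\in\mathcal F}r_{\hat q}(S')-2\delta$. Set $G\leftarrow G(\mathcal F)$.
>    - **Schedule.** Among lists $S_1,\dots,S_B$ of members of $\mathcal F$ that cover $\bigcup\mathcal F$, with repetitions allowed, choose one maximizing $\min_{S\in\mathcal F}I_{\hat q}\big(S,\frac1B\sum_l\mathbf 1_{S_l\cup G}\big)$.
>    - **Guard.** For $l=1,\dots,B$, in round $t=u+l$, play $S_l\cup G$ if $I_{\hat q}(S_l\cup G,w^{t-1})\ge\kappa t+2n\ln t$. Otherwise play $\emptyset$.

Like DPSS-UCB, this algorithm is not polynomial-time in $n$.

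### 5.3 Ensuring Quality Constraints

**Theorem 6.** *GDS is $(\kappa,\tau)$-safe.*

*Proof.* Suppose a violating set passes the guard in round $t$. The true qualities are admissible for that set, so

$$\sum_{i\in N}w_i^{t-1}\,\mathrm{kl}(\hat q_i,q_i)\ge\kappa t+2n\ln t.\tag{3}$$

Fix integers $1\le w_i<t$ and $0\le h_i\le w_i$ for each $i$. By the Chernoff bound and independence, the probability that the first $w_i$ outcomes of every agent $i$ contain exactly $h_i$ ones is at most $\exp(-\sum_iw_i\,\mathrm{kl}(h_i/w_i,q_i))$. There are at most $t^{2n}$ choices of these integers. A union bound over the choices satisfying (3) gives $e^{-\kappa t}$. ∎

### 5.4 Regret Analysis of GDS

**Theorem 7.** *Let $\kappa<\Gamma$. There are constants $B$ and $C$ such that GDS with $\tau=\lceil C\ln T\rceil$ has regret*

$$O\Big(\min\Big\{\sqrt{T\ln T},\ \frac{\ln T}{\Delta_{\min}}\Big\}\Big)$$

*uniformly over separated instances, where $\Delta_{\min}$ is the smallest positive gap. Consequently $\kappa^\star\ge\Gamma$.*

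If no gap is positive, then $L=0$ and the regret is zero.

*Proof.* We show that, on a likely event, the guard never intervenes. The usual analysis of elimination then applies.

Put $\gamma=(\Gamma-\kappa)/5$. By Lemma 5 and compactness, there is $\xi\in(0,\epsilon/2)$ such that changing $q$ or $p$ by at most $\xi$ per coordinate, within $[0,1]^n$, changes each $I_q(S,p)$ by at most $\gamma$. Take $B=\lceil(2n+1)/\xi\rceil$. Take $C\ge\xi^{-2}$ so large that, for every $T\geq2$,

$$\tau\ge B\qquad\text{and}\qquad\gamma t\ge\Gamma B+2n\ln t\quad\text{for all }t>\tau.$$

Let $\mathcal E$ be the event that, for all $i$ and all $w\le T$, the mean of the first $w$ outcomes of agent $i$ is within $\sqrt{\ln T/w}$ of $q_i$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2n/T$. So $\mathcal E^c$ contributes at most $2n^2$ to the regret. The trial period contributes at most $n\tau$.

Assume $\mathcal E$ from now on. From round $\tau$ onward, $\|\hat q-q\|_\infty\le\xi<\epsilon/2$. By separation, step 2 finds exactly the feasible sets.

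**Each block supplies evidence.** Let $p$ be an optimal design for $(q,\mathcal F)$. By Carathéodory's theorem, it uses at most $n+1$ sets, with weights $\pi_S$. Take $\lfloor(B-n)\pi_S\rfloor$ copies of each, add at most $n$ sets to cover $\bigcup\mathcal F$, and pad the list to length $B$. The resulting rates are at least $p_i-(2n+1)/B\ge p_i-\xi$.

This list has value at least $\Gamma-\gamma$ under $q$, and hence at least $\Gamma-2\gamma$ under $\hat q$. The list chosen by GDS does at least as well under $\hat q$. Its rate vector $\bar p$ therefore satisfies

$$I_q(S,\bar p)\ge\Gamma-3\gamma\qquad\text{for all }S\in\mathcal F.\tag{4}$$

**The guard always passes.** Suppose it has passed in all rounds before $t=u+l$. A current candidate $S$ was a candidate in every earlier block. Apply superadditivity, using part 4 of Lemma 5 for the trial period and (4) for the completed blocks. This gives

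$$I_q(S,w^{t-1})\ge(\Gamma-3\gamma)u\ge(\Gamma-3\gamma)(t-B).$$

The set $S_l\cup G$ is a disjoint union of candidates, so it satisfies the same bound by part 3 of Lemma 5. Since $w^{t-1}/t\in[0,1]^n$, replacing $q$ by $\hat q$ loses at most $\gamma t$. Hence

$$I_{\hat q}(S_l\cup G,w^{t-1})\ge\kappa t+\gamma t-\Gamma B\ge\kappa t+2n\ln t.$$

**The selections are nearly optimal.** At the start of a block, each agent in $\bigcup\mathcal F$ has at least $\tau+(u-\tau)/B\ge u/B$ observations. Thus $|r_{\hat q}(S)-r_q(S)|\le\delta$ for every candidate. An optimal set is never deleted, and every survivor has gap at most $4\delta$.

For $i\in G$, it follows that $q_i\ge\alpha$ and $r_q(\{i\})\ge\mathrm{opt}-4\delta\ge-4\delta$. Therefore $S_l\cup G$ is feasible and has gap at most $4(n+1)\delta$. As $t\le2u$, this is at most $C_1\sqrt{\ln T/t}$ for a constant $C_1$.

Summing over $t$ gives $2C_1\sqrt{T\ln T}$. Moreover, the gap is zero once $t>C_1^2\ln T/\Delta_{\min}^2$, so the sum is also at most $2C_1^2\ln T/\Delta_{\min}$. ∎

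## 6 Matching the Two Bounds

It remains to compare $\Gamma$, an infimum over all families, with $K$, which describes a star.

### 6.1 Evidence and Designs

**Lemma 8.** *Let $S$ be feasible with $|S|=k\ge1$, and let $p_i>0$ on $S$. With $\tilde v_i=\min\{\frac14,v(q_i)+n\epsilon\}$,*

$$I_q(S,p)\ge\frac{k^2\epsilon^2}{2\sum_{i\in S}\tilde v_i/p_i}.$$

*Proof.* Take an admissible $z$ and replace each $z_i$ by $\min\{z_i,q_i\}$. The drops $x_i=q_i-z_i\geq0$ sum to at least $k\epsilon$. Shrink them until their sum is exactly $k\epsilon$. Neither step increases the objective. Since $v$ is 1-Lipschitz and at most $1/4$,

$$\mathrm{kl}(q_i,q_i-x_i)=\int_0^{x_i}\frac{y\,dy}{v(q_i-y)}\ge\frac{x_i^2}{2\tilde v_i}.$$

Cauchy–Schwarz completes the proof. ∎

**Lemma 9.** *Let $\mathcal T$ be a nonempty family of sets, and give each agent in $\bigcup\mathcal T$ a weight $\lambda_i>0$. Some distribution on $\mathcal T$ has inclusion probabilities $p_i$ satisfying*

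$$\sum_{i\in S}\frac{\lambda_i}{p_i}\le\sum_{i\in\bigcup\mathcal T}\lambda_i\qquad\text{for all }S\in\mathcal T.$$

*Proof.* Maximize $\sum_i\lambda_i\ln p_i$ over distributions on $\mathcal T$. At a maximizer all these $p_i$ are positive. The derivative toward the point mass at $S$ is $\sum_{i\in S}\lambda_i/p_i-\sum_i\lambda_i$, and it must be nonpositive. ∎

Given any family $\mathcal F$ of feasible sets, apply Lemma 9 with unit weights to its members of size at least two. If there are none, use any design. Adding $G(\mathcal F)$ only increases the rates. By Lemma 8, a member of size $k\ge2$ has evidence at least $2k^2\epsilon^2/n$. A singleton member is observed at rate one, so its evidence is at least $2\epsilon^2$. Since $n\ge4$,

$$\Gamma\ge8\epsilon^2/n.\tag{5}$$

The function $f$ is strictly concave, and $f'(0)=(n-2)(2\alpha-1)$. It therefore has a unique maximizer $d^\star\in[-\beta,\beta]$, which has the sign of $\alpha-\frac12$. In particular, $V>f(0)\ge4v(\alpha)$ when $\alpha\ne\frac12$.

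**Lemma 10.** *As $\epsilon\to0$, we have $K_d\sim2\epsilon^2/f(d)$ for each fixed $|d|<\beta$. Moreover, $K\sim2\epsilon^2/V$, and the minimizers of $K_d$ tend to $d^\star$.*

*Proof.* The number $K_d$ is the evidence for two agents with qualities $(\alpha+d,\alpha-d)$ and rates $(1,1/m)$. It is continuous in $d$ by Lemma 5. Lemma 8 gives

$$K_d\ge\frac{2\epsilon^2}{f(d)+n^2\epsilon}\qquad\text{for all }|d|\le\beta.\tag{6}$$

For $|d|<\beta$, lower the two qualities by $2\epsilon\,v(\alpha+d)/f(d)$ and $2\epsilon\,m\,v(\alpha-d)/f(d)$, respectively. The expansion $\mathrm{kl}(x,x-y)\sim y^2/(2v(x))$ then gives $K_d\le(2+o(1))\epsilon^2/f(d)$.

Letting $d$ approach $d^\star$ and using (6) proves $K\sim2\epsilon^2/V$. By (6), any minimizers satisfy $f(d)\to V$, so they tend to $d^\star$. ∎

### 6.2 Stars Are the Worst Markets

**Theorem 11.** *If $\alpha\ne\frac12$, then $\Gamma\ge K$ for all sufficiently small $\epsilon$.*

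*Proof.* We first solve a limiting problem about variances and find its equality case. Compactness then gives the exact inequality for positive $\epsilon$.

**Lemma 12.** *Let $\alpha\ne\frac12$. Let $\mathcal T$ be a family of sets, each of size at least two and average quality exactly $\alpha$. For $i\in\bigcup\mathcal T$, let $k_i$ be the smallest size of a member containing $i$. Then*

$$\Phi:=\sum_{i\in\bigcup\mathcal T}\frac{4v(q_i)}{k_i^2}\le V.$$

*If equality holds, then $\mathcal T=\{\{h,j\}:j\in N\setminus\{h\}\}$ for some agent $h$.*

*Proof.* The statement is unchanged by $(q,\alpha)\mapsto(1-q,1-\alpha)$. So assume $\alpha>\frac12$ and $\beta=1-\alpha$. Put $v^\star=\max_{|d|\le\beta}v(\alpha-d)$. Since $n\ge4$,

$$V\ge m\,v^\star>\tfrac23n\,v^\star.\tag{7}$$

Consider an agent with $k_i\ge3$, and put $y=1-q_i$. It lies in a set of size $k_i$ and average $\alpha$, so $y\le k_i\beta$. If $y\le2\beta$, then $v(q_i)\le v^\star$. Otherwise, since $v(y)/y$ is decreasing,

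$$v(q_i)=v(y)\le\frac y{2\beta}\,v(2\beta)\le\frac{k_i}2\,v^\star.$$

In both cases its term in $\Phi$ is at most $\frac23v^\star$.

If every term is at most $\frac23v^\star$, then $\Phi<V$ by (7). Otherwise the largest term belongs to an agent in a two-element member of $\mathcal T$. The qualities of that member are $\alpha+d$ and $\alpha-d$ for some $0\le d\le\beta$. Let $h$ be its agent of quality $\alpha+d$. Because $v(\alpha+d)\le v(\alpha-d)$, the largest term equals $v(\alpha-d)$. Therefore

$$\Phi\le v(\alpha+d)+m\,v(\alpha-d)=f(d)\le V.$$

Suppose equality holds. Then $d=d^\star>0$, and every $j\ne h$ has $k_j=2$ and $v(q_j)=v(\alpha-d^\star)$. This value exceeds $v(\alpha)$, because $f(d^\star)>f(0)$ and $v(\alpha+d^\star)<v(\alpha)$. Hence $q_j<\alpha$ for all $j\neq h$.

Each such $j$ must therefore be paired with $h$, so $\{h,j\}\in\mathcal T$ and $q_j=\alpha-d^\star$. With these qualities, no other set has average $\alpha$. ∎

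Suppose the theorem fails. Then there are $\epsilon_l\to0$ and pairs $(q^l,\mathcal F_l)$ with $\Gamma(q^l,\mathcal F_l)<K$, both sides taken at tolerance $\epsilon_l$. Passing to a subsequence, assume $\mathcal F_l=\mathcal F$ and $q^l\to q$. All members of $\mathcal F$ are feasible for $q$. Its nonempty members are of three kinds.

- **Singletons.** Every design observes them at rate one. Their evidence is at least $\mathrm{kl}(\alpha,\alpha-\epsilon_l)\sim\epsilon_l^2/(2v(\alpha))$. This exceeds $K$ for large $l$, since $V>4v(\alpha)$.
- **Larger sets with $q$-average above $\alpha$.** For large $l$, an admissible vector must lower some coordinate of $q^l$ by a fixed positive amount. Under any fixed design that is positive on $\bigcup\mathcal F$, Pinsker's inequality keeps their evidence bounded away from zero. Meanwhile $K\to0$.
- **Larger sets with $q$-average exactly $\alpha$.** Call this family $\mathcal T$.

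It suffices to find a fixed design, positive on $\bigcup\mathcal F$, that gives every member of $\mathcal T$ evidence at least $K$ for large $l$. If $\mathcal T$ is empty, use the uniform distribution on $\mathcal F$. Otherwise apply Lemma 12 to $(q,\mathcal T)$.

**Case 1: $\Phi<V$.** Choose $\zeta\in(0,1)$ with $(\Phi+n\zeta)/(1-\zeta)<V$. Apply Lemma 9 to $\mathcal T$ with $\lambda_i=(v(q_i)+\zeta)/k_i^2$. Mix the resulting distribution, with weight $1-\zeta$, with the uniform distribution on $\mathcal F$. Let $p$ be the corresponding design.

Let $S\in\mathcal T$ have size $k$. For large $l$, the quantities in Lemma 8 at $(q^l,\epsilon_l)$ satisfy $\tilde v_i\le v(q_i)+\zeta\le k^2\lambda_i$ on $S$. Since every $k_i\geq2$,

$$\sum_{i\in S}\frac{\tilde v_i}{p_i}\le\frac{k^2(\Phi+n\zeta)}{4(1-\zeta)},\qquad\text{so}\qquad I_{q^l}(S,p)\ge\frac{2(1-\zeta)\epsilon_l^2}{\Phi+n\zeta}.$$

By Lemma 10, this exceeds $K$ for large $l$.

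**Case 2: $\Phi=V$.** Now $\mathcal T$ consists of the $m$ sets $\{h,j\}$. The uniform distribution on them gives $p_h=1$ and $p_j\ge1/m$ for all $j\ne h$.

Take $z$ admissible for $\{h,j\}$. As in Lemma 8, we may assume $z_h\le q_h^l$ and $z_j\le q_j^l$. The sum $q_h^l+q_j^l$ is at least $2\alpha$. Move these two qualities toward $z$ until their sum is exactly $2\alpha$. This does not increase either relative entropy. The qualities are now $(\alpha+d,\alpha-d)$ for some $|d|\le\beta$, so the objective is at least $K_d\ge K$.

Both cases contradict $\Gamma(q^l,\mathcal F)<K$. ∎

### 6.3 Proof of Theorem 1

**Part 1.** Theorem 7 and (5) give the lower bound. For the upper bound, use the good-hub star with $b=\frac12+\epsilon$ and $a=2\alpha-b<1$. Here $d=\alpha-b>3\epsilon$. Apply Theorem 2 with $a'=a$ and $b'$ increasing to $\frac12-\epsilon$. This yields

$$m\,\kappa^\star\le\mathrm{kl}\big(\tfrac12+\epsilon,\tfrac12-\epsilon\big)=2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le\frac{8\epsilon^2}{1-4\epsilon^2}.$$

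**Part 2.** Theorems 7 and 11 give $\kappa^\star\ge K$. Conversely, let $\kappa>K$. By Lemma 10, for small $\epsilon$ every minimizer $d$ has $|d|>3\epsilon$ and the sign of $\alpha-\frac12$. By continuity, there is a $d$ with these two properties, $|d|<\beta$ and $K_d<\kappa$.

This $d$ defines a good-hub star if $\alpha>\frac12$ and a poor-hub star if $\alpha<\frac12$. As in the proof of Lemma 5, $K_d$ is approached by $a',b'\in(0,1)$ with $a'+b'<2(\alpha-\epsilon)$. By Theorem 2, $\kappa$ is not attainable.

**Part 3.** For $\alpha\ne\frac12$, combine part 2 with Lemma 10. For $\alpha=\frac12$, we have $V=f(0)=n/4$, so part 1 gives $\kappa^\star\ge2\epsilon^2/V$. For each fixed $d\in(0,\frac12)$, the good-hub star gives $\kappa^\star\le K_d\sim2\epsilon^2/f(d)$. Now let $d\to0$. ∎

### 6.4 Regret Above the Threshold

**Theorem 13.** *Let $\alpha>\frac12$, let $\epsilon$ be sufficiently small, and let $\kappa^\star<\kappa<\mathrm{kl}(\alpha,\alpha-\epsilon)$. There is a constant $C$ such that, for integers $C\ln T\le\tau\le T^{2/3}$, the best worst-case regret of a $(\kappa,\tau)$-safe algorithm is $\Theta(T/\sqrt\tau)$.*

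The interval for $\kappa$ is nonempty because $V>4v(\alpha)$.

*Proof.* The star used in part 2 above is closed, so Theorem 2 gives the lower bound.

For the upper bound, run steps 1 and 2 of GDS and fix a set $\hat S\in\mathcal F$ of largest empirical utility. Offer $\hat S$ to the guard in every later round. The proof of Theorem 6 applies unchanged.

On the event $\mathcal E$, for large $C$, the family $\mathcal F$ consists exactly of the feasible sets. While the guard passes, every agent of $\hat S$ has $t-1$ observations before round $t$. Parts 2 and 4 of Lemma 5 then show, as in Theorem 7, that it always passes if $C$ is large enough.

On $\mathcal E$, the gap of $\hat S$ is at most $\sum_i|\hat q_i-q_i|$, evaluated at time $\tau$. This sum has expectation at most $n/(2\sqrt\tau)$. The regret is therefore at most

$$n\tau+\frac{nT}{2\sqrt\tau}+2n^2=O(T/\sqrt\tau).\qquad∎$$

### 6.5 Discussion

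For $\frac14\le\alpha\le\frac34$, maximizing $f$ gives $V=\frac n4-(2\alpha-1)^2\frac{n-1}n$. At the threshold $\alpha=0.7$ used in [6], Theorem 1 gives the following values.

| $n$ | 4 | 8 | 9 | 10 | 100 |
|---|---|---|---|---|---|
| $\lim_{\epsilon\to0}\kappa^\star/\epsilon^2$ | 2.27 | 1.08 | 0.95 | 0.85 | 0.081 |

For small $\epsilon$, the exponent $\epsilon^2$ is thus attainable with eight agents but not with nine. For $n\ge10$ and every $\epsilon<0.05$, part 1 of Theorem 1 gives $\kappa^\star<0.9\,\epsilon^2$. Its proof uses a closed star, so Theorem 2 yields the two regret bounds stated in the introduction.

## 7 Conclusion and Future Work

We determined how quickly quality violations can become rare under logarithmic regret. The exponent is of order $\epsilon^2/n$, and for $\alpha\neq\frac12$ and small tolerance its exact value is set by a market with one hub. GDS attains every smaller exponent. Just above it, for $\alpha>\frac12$, no algorithm improves on the worst-case rate of committing at the end of the trial period.

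Several questions remain open. Our bound $\epsilon_0(n,\alpha)$ comes from compactness and is not explicit. At $\alpha=\frac12$ we obtain only the leading term of $\kappa^\star$, and we do not decide whether $\kappa^\star$ itself is attainable. It would also be useful to reach the threshold with a polynomial-time algorithm.
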